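# Multi-Step Variants of Asynchronous Policy Iteration: Only λ-Returns Converge on All Tasks with n ≥ 2 States, and Only with Modulus Below 1/n

Claude

*Autonomous unpublished manuscript*

## Abstract

Williams and Baird (1993) proved that asynchronous policy iteration converges from every starting point when the discount $\gamma$ is below $1/|A|$. They suggested that multi-step backups would make this result relevant to practical discounts. This paper determines how far that idea can go when the actor and the critic use the same weighted average of multi-step returns along the current policy. The setting is tabular, expectations are exact, and updates come in any order that includes each one infinitely often.

Let $\beta$ be the contraction modulus of the average. For every $n\ge2$, convergence holds on all $n$-state tasks if and only if the average is a $\lambda$-return and $\beta<1/n$. Every other average fails on a two-state task with sufficiently many actions.

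With a fixed number $k$ of actions and fixed $\gamma>1/k$, the critical modulus for $\lambda$-returns has order $n^{-\log_k(k\gamma)}$, and no average does better by more than a constant factor. In the same setting $m$-step returns need an exponentially small modulus, so the required depth $m$ is of order $n$. For the original one-step algorithm with $n,k\ge 2$, the exact condition is $\gamma<1/\min(n,k)$.

## 1 Introduction

### 1.1 Overview

Williams and Baird (1993) model an actor-critic system as a policy and a table of values, each revised one state at a time. Their Theorem 4.2.10 guarantees convergence from any initialization in two cases:

- $\gamma<1/2$, if the actor compares all actions at once;
- $\gamma<1/|A|$, if it compares one candidate at a time with its current action.

They give a six-state counterexample for $\gamma>1/2$, but none that matches $1/|A|$. They also remark that multi-step backups give the theorem consequences for larger discounts. Their report does not define these operators.

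The hope is natural. An $m$-step return gives weight only $\gamma^m$ to the stored values, so a depth depending on $\gamma$ and $|A|$ alone might be expected to suffice. We show that, for returns that follow the current policy, no such depth exists when $\gamma>1/|A|$, and we determine what is needed instead.

Call an average of multi-step returns *$(n,k)$-safe* if the resulting algorithm always converges on tasks with at most $n$ states and $k$ actions. Let $\beta$ be the total weight that the average gives to stored values. For $n,k\ge2$ we prove the following.

1. **Classification.** An average is $(n,k)$-safe for all $k$ if and only if it is a $\lambda$-return with $\beta<1/n$ (Theorem 4.4.1). The one-step return is $(n,k)$-safe if and only if $\gamma<1/\min(n,k)$.
2. **The discount thresholds cannot be raised.** If $\gamma<1/k$, every average is safe. If $\gamma>1/k$, put $\theta=\log_k(k\gamma)$. Then no average with $\beta>8kn^{-\theta}$ is safe, while every $\lambda$-return with $\beta<cn^{-\theta}$ is safe, where $c>0$ depends only on $k$ and $\gamma$ (Section 5).
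3. **Fixed depth needs an exponentially small modulus.** For fixed $k$ and $\gamma>1/k$, the least safe depth of an $m$-step return is $\Theta(n)$. The ratio of our upper and lower constants tends to one as $k\to\infty$ with $\gamma$ fixed (Corollary 6.2.2).

### 1.2 Multi-Step Methods and Earlier Work

Averages of multi-step returns go back to Watkins (1989). In synchronous policy iteration with one-step greedy improvement, the choice of average does not affect whether the method converges. See Puterman and Shin (1978) for fixed depth, Bertsekas and Ioffe (1996) for $\lambda$-returns, and Thiery and Scherrer (2010) for general weights. Daley, White, and Machado (2024) compare averages of equal modulus by their variance. The differences found here occur without any sampling noise. Using a $\lambda$-return in the actor as well as the critic is the idea behind generalized advantage estimation (Schulman et al., 2016).

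In the asynchronous case, Bertsekas and Yu (2010, 2012) restore convergence by modifying the evaluation step. Counterexamples with Monte Carlo evaluation, in which the actor is greedy for stored estimates, appear in Bertsekas and Tsitsiklis (1996), Chen (2026), and Oliviers and Vinnicombe (2026). Efroni et al. (2018, 2019) study actors that optimize over several future actions. That is a different operation, and our lower bounds do not address it. We know of no earlier determination of the on-policy depth required under arbitrary update orders.

Several ideas in our proofs have earlier sources. The reading of a $\lambda$-return as an exact return at discount $\gamma\lambda$ is standard (Bertsekas & Ioffe, 1996; Efroni et al., 2018). Section 4.3 is inspired by Strotz's (1955) observation that only exponential discounting is consistent over time. The recursion in Section 6.2 is in the spirit of the slow examples of Melekopoglou and Condon (1994). Amplification of small errors by improvement dynamics was studied for games by Balcan, Blum, and Mansour (2009).

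### 1.3 Organization of This Paper

Sections 2 and 3 define the algorithms and supply three lemmas. Section 4 proves the classification. Section 5 fixes the number of actions, and Section 6 treats fixed depth. Section 7 discusses the scope of the results.

## 2 Mathematical Preliminaries

### 2.1 Markov Decision Tasks

Fix $\gamma\in(0,1)$. A task has a finite state set $X$, a finite action set $A$, expected rewards $R(x,a)$, and transition probabilities $p^a_{xy}$. The one-step lookahead value is
$$L^v(x,a)=R(x,a)+\gamma\sum_y p^a_{xy}v(y).$$
A policy $\pi:X\to A$ has reward vector $R_\pi$ and transition matrix $P_\pi$. Its return $v^\pi$ is the fixed point of $T_\pi v=R_\pi+\gamma P_\pi v$, and we write $Q^\pi=L^{v^\pi}$.

The optimal return $v^*$ is the unique solution of the Bellman equation $v(x)=\max_aL^v(x,a)$. A policy is optimal exactly when it attains this maximum for $v^*$ at every state. All norms are maximum norms, $e_x$ is the unit vector at $x$, and $r^+=\max(r,0)$.

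### 2.2 Multi-Step Lookahead Values

A *weighting* $w$ is a probability distribution on $\{1,2,\dots,\infty\}$. With the conventions $T_\pi^\infty v=v^\pi$ and $\gamma^\infty=0$, define
$$L_w^{\pi,v}(x,a)=\sum_m w_m\,L^{T_\pi^{m-1}v}(x,a),\qquad \beta=\sum_m w_m\gamma^m .$$
The $m$th term takes action $a$, follows $\pi$ for $m-1$ more steps, and then reads the table $v$. We call $\beta$ the *modulus* of $w$. The lookahead along the current policy is
$$u^{\pi,v}(x)=L_w^{\pi,v}(x,\pi(x))=\sum_m w_m(T_\pi^mv)(x).$$
We drop the superscripts when the pair $(\pi,v)$ is clear.

The *$m$-step weighting* has $w_m=1$ and $\beta=\gamma^m$. The *$\lambda$-weighting* has $w_m=(1-\lambda)\lambda^{m-1}$ for $0\le\lambda<1$, and $w_\infty=1$ for $\lambda=1$. Its modulus is
$$\beta=\frac{\gamma(1-\lambda)}{1-\gamma\lambda}.$$

**Lemma 2.2.1 (Error Lemma)** *Let $x_1,x_2,\dots$ be the states visited after taking $a$ at $x$ and then following $\pi$. Then*
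$$L_w^{\pi,v}(x,a)=Q^\pi(x,a)+\sum_{m<\infty}w_m\gamma^m\,\mathbb E\,[v(x_m)-v^\pi(x_m)].$$
*In particular, $|L_w^{\pi,v}(x,a)-Q^\pi(x,a)|\le\beta\|v-v^\pi\|$.*

*Proof.* Substitute $T_\pi^{m-1}v=v^\pi+(\gamma P_\pi)^{m-1}(v-v^\pi)$ in the definition. □

A state $y$ is *exact* if $v(y)=v^\pi(y)$. If all of $x_1,x_2,\dots$ are exact, then $L_w(x,a)=Q^\pi(x,a)$.

Changing $\pi(x)$ to $a$ is a *switch*, and its *margin* is $L_w^{\pi,v}(x,a)-u^{\pi,v}(x)$. A switch is *strict* if its margin is positive.

**Lemma 2.2.2 (Switch Lemma)** *For the $\lambda$-weighting, with $u=u^{\pi,v}$,*
$$L_w^{\pi,v}=L^{(1-\lambda)v+\lambda u}.\tag{1}$$
*If a switch at $x$ with margin $\delta$ produces $\pi'$, then $u'=u^{\pi',v}$ satisfies*
$$u'-u=\delta\,(I-\gamma\lambda P_{\pi'})^{-1}e_x.\tag{2}$$
*Hence $\delta\ge0$ implies $u'\ge u+\delta e_x$, and the switch is strict if and only if $u'(x)>u(x)$.*

*Proof.* Equation (1) follows from $\sum_mw_mT_\pi^{m-1}v=(1-\lambda)v+\lambda u$. It gives
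$$u'=T_{\pi'}\big((1-\lambda)v+\lambda u'\big),\qquad u+\delta e_x=T_{\pi'}\big((1-\lambda)v+\lambda u\big).$$
Subtracting gives (2). The remaining claims hold because $(I-\gamma\lambda P_{\pi'})^{-1}e_x\ge e_x$. □

## 3 Asynchronous Formulation

### 3.1 Local Backup and Policy Improvement Operators

We use the operators of Williams and Baird, with $L_w$ in place of the one-step lookahead.

- The backup $B_x$ replaces $v(x)$ by $u(x)$.
- The operator $I_{x,a}$ sets $\pi(x)$ to whichever of $\pi(x)$ and $a$ has the larger value of $L_w(x,\cdot)$.
- The operator $I_x$ sets $\pi(x)$ to a maximizer of $L_w(x,\cdot)$.

Ties may be broken arbitrarily, and none of our counterexamples depends on how. Both $I_{x,a}$ and $I_x$ are said to *examine* the pair $(x,a)$. The case $w_1=1$ is the original algorithm.

All operators use the same weighting unless we say otherwise. In Section 5 we also allow the backups to use a second weighting. Everything in the present section applies to that case too.

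### 3.2 Convergence to Optimality

An operator sequence is *forever* if it backs up every state infinitely often and examines every state-action pair infinitely often. It produces pairs $(\pi_t,v_t)$ from an initial pair. These *converge to optimality* if $v_t\to v^*$ and $\pi_t$ is optimal for all large $t$.

For $n,k\ge2$, a weighting is *$(n,k)$-safe* if every forever sequence converges to optimality, from every initial pair, on every task with at most $n$ states and $k$ actions. Our counterexamples need only the operators $B_x$ and $I_{x,a}$. Those with two actions can also be run with only $B_x$ and $I_x$.

Put
$$V=\max\Big\{\|v_0\|,\ \max_{x,a}|R(x,a)|/(1-\gamma)\Big\}.\tag{3}$$
Each $T_\pi$ preserves the ball of radius $V$, so all stored values and lookahead values are bounded by $V$.

Failure to converge always involves the policy. Indeed, suppose that $\pi_t$ is eventually optimal along a forever sequence. Applying the Error Lemma to the backups gives $\limsup\|v_t-v^*\|\le\gamma\limsup\|v_t-v^*\|$, so $v_t\to v^*$.

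### 3.3 A Tool for Building Counterexamples

Suppose the current action at $x$ is a deterministic self-loop. To *flush* $x$ is to set $v(x)=v^\pi(x)$. This is the limit of repeated backups at $x$.

A *cycle* is a finite sequence of backups, flushes, and strict switches that returns to its initial pair $(\pi,v)$, contains a switch, and backs up or flushes every state. In describing a cycle we allow different states to have different numbers of actions.

**Lemma 3.3.1 (Cycle Lemma)** *Suppose a task with at most $k$ actions at each state has a cycle. Then, on a task with the same states and $k$ actions, some forever sequence of operators $B_x$ and $I_{x,a}$ fails to converge to optimality. For $k=2$ the same is true with $B_x$ and $I_x$. If the original task is deterministic, so is the new one.*

*Proof.* Delete the actions that the cycle never uses, and define $V$ by (3). Since there is a strict switch, $V>0$. Fill each action set up to size $k$ with self-loops of reward $-3V$. While the policy avoids these fillers, their lookahead values are below $-V$, so they are never selected.

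Repeat the cycle forever, implementing each switch by the corresponding $I_{x,a}$ and each flush by $N$ backups. Choose $N$ so that $4V\gamma^N$ is less than half the smallest margin in the cycle.

By induction, after each move the actual policy equals the ideal one and the actual values are within $2V\gamma^N$ of the ideal ones:

- A backup does not increase the distance between the two tables.
- The $N$ backups replacing a flush leave $v(x)$ within $2V\gamma^N$ of $v^\pi(x)$ and change no other value.
- Each margin is perturbed by at most $4V\gamma^N$, so each switch is made, with at least half its ideal margin.

Once per period, also apply $I_{x,a}$ for each filler, and for each other action at a moment when it is current. These operators change nothing, and they make the sequence forever.

For the version with $k=2$, implement each switch by $I_x$ instead. At a state with no switch the other action is a filler, so $I_x$ can be inserted there without effect.

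Under convergence to optimality, the Error Lemma would give $L_w^{\pi_t,v_t}\to L^{v^*}$, and all late switches would be between optimal actions. Their margins would then tend to zero, which they do not. □

## 4 Results For a Given Number of States

### 4.1 A Convergence Criterion for λ-Weightings

The Nondecreasing Lemma of Williams and Baird shows that suitably initialized values never decrease. We allow any initialization and bound the total decrease.

**Theorem 4.1.1 (Finite Total Decrease)** *The $\lambda$-weighting is $(n,k)$-safe whenever*
$$\Lambda:=\sum_{m<\infty}w_m\gamma^m\min(k^m,n)<1.$$
*In particular, it is safe for every $k$ if $n\beta<1$.*

*Proof.* Write $u_t=u^{\pi_t,v_t}$, and define
$$D_t(x)=\sum_{s<t}\big(v_s(x)-v_{s+1}(x)\big)^+,\qquad U_t(x)=\sum_{s<t}\big(u_s(x)-u_{s+1}(x)\big)^+.$$
If the backups at $x$ are applied at times $s_1<s_2<\cdots$, the successive stored values at $x$ are $v_0(x),u_{s_1}(x),u_{s_2}(x),\dots$. Therefore
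$$D_t\le(v_0-u_0)^++U_t.\tag{4}$$

By the Switch Lemma, policy improvement never decreases any component of $u$. A backup that changes $v(x)$ by $h$ changes $u(y)$ by $hK_\pi(y,x)$, where
$$K_\pi=\sum_{m<\infty}w_m\gamma^mP_\pi^m .$$
Hence $U_t\le\bar KD_t$, where $\bar K$ is the entrywise maximum of the nonnegative matrices $K_\pi$.

Let $S$ be the matrix with entries $\sum_ap^a_{yx}$. Its row sums are at most $k$, and $P_\pi^m\le S^m$ entrywise. Also, every entry of $P_\pi^m$ is at most one. Thus
$$\sum_x\max_\pi P_\pi^m(y,x)\le\min(k^m,n),$$
and the row sums of $\bar K$ are at most $\Lambda$. With (4), this yields
$$\|D_t\|\le\frac{\|(v_0-u_0)^+\|}{1-\Lambda}\qquad\text{for all }t.$$
So $U_t$ is bounded as well.

A bounded real sequence with finite total decrease converges. Thus $v_t$ and $u_t$ converge. They have the same limit $\bar v$, because every state is backed up infinitely often. By (1), $L_w^{\pi_t,v_t}\to L^{\bar v}$.

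At a step that examines $(x,a)$, the Switch Lemma gives $u_{t+1}(x)\ge L_w^{\pi_t,v_t}(x,a)$. Consequently $\bar v(x)\ge L^{\bar v}(x,a)$ for all $x$ and $a$. Equality holds whenever $\pi_t(x)=a$ infinitely often, by the definition of $u_t$. Hence $\bar v=v^*$, and all actions used infinitely often are optimal. □

### 4.2 A Matching Counterexample

**Theorem 4.2.1 (Ring Counterexample)** *Let $n\ge2$. If the $\lambda$-weighting has $n\beta\ge1$, there is a deterministic task with $n$ states and $n$ actions, an initial pair, and a forever sequence along which the policy is never optimal.*

*Proof.* Put $\sigma=(1-\beta)/(n-1)$, so that $0<\sigma\le\beta$. The states are the integers modulo $n$. Action $j\in\{1,\dots,n\}$ leads from $x$ to $x+j$ with reward
$$-(1-\gamma)+(n-j)\sigma.$$
Action $n$ is a self-loop with return $-1$. Always taking action 1 gives a larger return, so any policy containing a self-loop is suboptimal.

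Suppose $z$ uses its self-loop and $x$, possibly equal to $z$, uses the action $j$ that leads to $z$. The Error Lemma gives
$$u(x)=-1+(n-j)\sigma+\beta\,(v(z)+1)=\beta v(z)-(j-1)\sigma.\tag{5}$$

Phase $z$ begins with every state leading to $z$ and every stored value positive. It has three steps.

1. Apply $B_z$ until $v(z)<v(z+1)-1$. This takes finitely many backups, since $v(z)$ tends to $-1$ and $v(z+1)>0$.

2. Redirect every state to $z+1$, beginning with $z+1$ and ending with $z$. A state $x\ne z$ changes from some action $j$ to $j+1$. By (5), this changes $u(x)$ by
$$\beta\,(v(z+1)-v(z))-\sigma>0.$$
State $z$ changes from action $n$ to action 1, which changes $u(z)$ by
$$\beta\,(v(z+1)-v(z))+(n-1)\sigma>0.$$
By the Switch Lemma all these switches are strict, so the operators $I_{x,a}$ make them.

3. Apply $B_z$, which stores $\beta v(z+1)>0$.

Phase $z+1$ can now begin. Every $B_x$ and every $I_{x,a}$ occurs in any $n$ consecutive phases, and the policy always contains a self-loop. □

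For $n=2$ this is the stay-or-move task familiar from the study of optimistic policy iteration (Bertsekas & Tsitsiklis, 1996; Liu, 2021). Each switch is then an application of $I_x$. Taking $\lambda=0$ shows that the original algorithm with $I_x$ fails at $\gamma=1/2$, the value left between Williams and Baird's theorem and their counterexample.

### 4.3 All Other Weightings

**Theorem 4.3.1 (Two-State Counterexample)** *If $w$ is not a $\lambda$-weighting, then it is not $(2,k)$-safe for some $k$ depending on $w$ and $\gamma$.*

*Proof.* We keep $v=0$ throughout and choose the actions as we need them. The states are 1 and 2. Describe an action by $(p,r)$, where $p$ is its probability of leading to state 2 and $r$ is its reward. A policy is then a quadruple $(p_1,p_2;r_1,r_2)$.

*The margin of a switch.* Define
$$c_j=\gamma^j\sum_{j<m\le\infty}w_m,\qquad g(z)=\sum_{j\ge1}c_jz^{j-1}.$$
The series converges for $|z|<1/\gamma$. Since $v=0$,
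$$L_w(x,a)=R(x,a)+\sum_{j\ge1}c_j\sum_yp^a_{xy}\,(P_\pi^{j-1}R_\pi)(y).$$
Multiplication by $P_\pi$ scales the difference between the two coordinates of a vector by $\mu=p_2-p_1$. So changing one state's action by $(\Delta p,\Delta r)$ has margin
$$\Delta r+\phi\,\Delta p,\qquad\text{where }\phi=g(\mu)(r_2-r_1).\tag{6}$$

*Use of the hypothesis.* Let $G(z)=\exp(-\int_0^zg)$, so that $G'=-gG$ and $G''=(g^2-g')G$. If $G''$ vanished on $(-1,1)$, then $g'=g^2$, and so $g(z)=c_1/(1-c_1z)$. This would give $\sum_{m>j}w_m=\lambda^j$ with $\lambda=c_1/\gamma$, contrary to the hypothesis.

It follows that for some $\xi,\zeta\in(0,1)$,
$$\kappa:=G(1)-G(1-\xi)-G(\zeta)+G(\zeta-\xi)\ne0,$$
because the mixed partial derivative of this expression is $-G''(\zeta-\xi)$.

*Lowering both rewards.* Start from $(p_1,p_2)=(0,1)$ with $r_1\ne r_2$. Move $(p_1,p_2)$ continuously around the rectangle
$$(0,1)\to(\xi,1)\to(\xi,\zeta)\to(0,\zeta)\to(0,1),$$
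and let the rewards follow $dr_x=-\phi\,dp_x$. Only one state's action changes along each side.

Along this path $d(r_2-r_1)=-g(\mu)(r_2-r_1)\,d\mu$. Hence $r_2-r_1=bG(\mu)$ for a constant $b\ne0$, and
$$dr_1=b\,G'(p_2-p_1)\,dp_1 .$$
Integrating over the first and third sides shows that a circuit changes $r_1$ by $b\kappa$. It restores $r_2-r_1$, so it changes $r_2$ by the same amount. The reverse circuit changes both rewards by $-b\kappa$. Finitely many circuits in a suitable direction therefore bring both rewards below $-1$.

Now divide each side of these circuits into $N$ equal steps. At each step take
$$\Delta r_x=-\phi\,\Delta p_x+N^{-2},$$
with $\phi$ evaluated at the current policy. By (6), every step is a strict switch. This recursion is Euler's method, with local error $O(N^{-2})$, for a linear differential equation with smooth coefficients on each of a fixed number of sides. Its endpoint is therefore within $O(1/N)$ of the continuous one. For large $N$, both final rewards are negative.

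*Closing the cycle.* Raising a reward while keeping $p$ fixed is also a strict switch. So finitely many strict switches lead from $(0,1;0,1)$ to $(0,1;1,0)$: lower both rewards below zero, and then raise each to its target. In the same way, finitely many lead back.

At the first of these two policies, state 1 has a self-loop of reward zero, so $B_1$ preserves $v=0$. At the second, $B_2$ does. Give each state the finitely many actions used there. We have a cycle, and the Cycle Lemma applies. □

In this example the stored values are constant and differ from $v^*$. Thus Williams and Baird's Theorem 4.2.1, by which convergence of the values implies optimality, also fails for every weighting that is not a $\lambda$-weighting.

### 4.4 The Classification

**Theorem 4.4.1 (Classification)** *Let $n\ge2$. A weighting is $(n,k)$-safe for every $k$ if and only if it is a $\lambda$-weighting with $\beta<1/n$, or equivalently with*
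$$(n-1)\,\gamma\,(1-\lambda)<1-\gamma .$$

*Proof.* Sufficiency is Theorem 4.1.1. Necessity follows from Theorems 4.2.1 and 4.3.1. □

**Corollary 4.4.2 (One-Step Threshold)** *For $n,k\ge2$, the one-step weighting is $(n,k)$-safe if and only if $\gamma<1/\min(n,k)$.*

*Proof.* Here $\beta=\gamma$ and $\Lambda=\gamma\min(n,k)$. Apply Theorem 4.1.1, and Theorem 4.2.1 with $\min(n,k)$ states. □

## 5 Results For a Given Number of Actions

The preceding counterexamples may use many actions. We now hold $k$ fixed. Theorems 5.1.1 and 5.2.1 allow the backups to use any weighting $w'$, while $w$ and $\beta$ refer to the policy improvement operators. They therefore also cover multi-step backups combined with the original one-step actor.

### 5.1 Discounts Below the Threshold

The following proof adapts the interval argument of Williams and Baird's Theorem 4.2.10.

**Theorem 5.1.1 (Small Discount)** *For any $w$ and $w'$, every forever sequence on a task with $k$ actions converges to optimality if $\gamma<1/k$. If only $B_x$ and $I_x$ are used, $\gamma<1/2$ suffices.*

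*Proof.* The *gap* of action $a$ at $x$ is $v^*(x)-L^{v^*}(x,a)$. Define $E\ge0$ so that $(1-\gamma)E$ is the largest gap of an action used infinitely often. Consider the box
$$\mathcal B=\{v:\ v^*(x)-E\le v(x)\le v^*(x)\text{ for all }x\}.$$
For large $t$, the contraction $T_{\pi_t}$ maps $\mathcal B$ into itself, so it reduces distance to $\mathcal B$ by the factor $\gamma$. Since every state is backed up infinitely often,
$$\limsup\operatorname{dist}(v_t,\mathcal B)\le\gamma\limsup\operatorname{dist}(v_t,\mathcal B),$$
and the distance tends to zero. Consequently
$$L^{v^*}(x,a)-\gamma E-o(1)\le L_w^{\pi_t,v_t}(x,a)\le L^{v^*}(x,a)+o(1).$$
After some time, then, an action loses any comparison with an action whose gap is smaller by more than $\gamma E$.

List the gaps at $x$ in increasing order, starting with zero. Suppose two consecutive entries differ by more than $\gamma E$. The next examination of an optimal action leaves the policy on the lower side of this division, and it never crosses back.

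Every action used infinitely often therefore has gap at most $(k-1)\gamma E$. Thus $(1-\gamma)E\le(k-1)\gamma E$, which forces $E=0$ when $\gamma<1/k$.

If only $I_x$ is used for improvement, every late choice has gap at most $\gamma E$, and $\gamma<1/2$ forces $E=0$. In either case $\mathcal B=\{v^*\}$ and the policies are eventually optimal. □

### 5.2 Discounts Above the Threshold

For the rest of this section, let $\gamma>1/k$ and $\theta=\log_k(k\gamma)\in(0,1)$.

**Theorem 5.2.1 (Tree Counterexample)** *If $\beta>8kn^{-\theta}$, then for any $w'$ some forever sequence fails to converge to optimality on a deterministic task with at most $n$ states and $k$ actions. For $k=2$, the sequence can use only $B_x$ and $I_x$.*

*Proof.* The hypothesis forces $n>8k$. Let $d=\lfloor\log_k(n/4)\rfloor\ge1$. Then
$$\beta(k\gamma)^d\ge\beta\,(n/4k)^\theta>2 .$$
For $\tau\in(0,1)$, define $F_0=0$ and
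$$\sigma_1=\tau\beta,\qquad\sigma_i=\tau\gamma F_{i-1}\quad(i\ge2),\qquad F_i=(k-1)\sigma_i+\gamma F_{i-1}\quad (i\ge 1).$$
As $\tau\to1$, we have $\gamma F_d\to(1-1/k)\beta(k\gamma)^d>1$. Fix $\tau$ with $\gamma F_d>1$.

*The task.* Take two complete $k$-ary trees of height $d$. Together they have fewer than $4k^d\le n$ nodes. At a node of height $i\ge1$, action $j\in\{0,\dots,k-1\}$ leads to child $j$ with reward $-j\sigma_i$.

Each leaf has two actions. *Stay* is a self-loop of reward zero. *Link* leads to the root of the other tree with reward
$$\ell=1-\sum_{d<m<\infty}w'_m\gamma^m\in(0,1].$$

We use three configurations of a subtree. In each, all its leaves stay.

| Configuration | Internal actions | Stored values |
|---|---|---|
| idle | $0$ | $0$ everywhere |
| charged | $0$ | $1$ at the leaves, $0$ elsewhere |
| drained | $k-1$ | $-F_i$ at height $i$ |

Every state of an idle or drained subtree is exact. On a charged subtree, $v\ge v^\pi=0$.

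*A charged subtree can be drained by moves inside it.* We use induction on its height $i$. For $i=0$, flush the leaf.

For $i\ge1$, suppose the root $x$ uses action $j$, initially zero, and the subtrees at children $j,\dots,k-1$ are charged. Drain the subtree at child $j$. Then
$$L_w(x,j)=-j\sigma_i-\gamma F_{i-1}.$$
If $j<k-1$, the Error Lemma gives $L_w(x,j+1)\ge-(j+1)\sigma_i$. When $i=1$ it gives the stronger statement $L_w(x,j+1)=-(j+1)\sigma_1+\beta$.

The switch to $j+1$ therefore has margin $\beta-\sigma_1>0$ if $i=1$, and at least $\gamma F_{i-1}-\sigma_i>0$ otherwise. Make this switch and continue. After draining the last child's subtree, back up $x$, which stores $-F_i$.

*A drained tree can be made idle.* Process its internal nodes in order of increasing height. When a node of height $i$ is reached, its children's subtrees are idle. Switch it to action 0, with margin $(k-1)\sigma_i>0$, and back it up.

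*The cycle.* Start with the first tree charged and the second idle.

1. Switch each leaf of the second tree to link. The margin is at least $\ell>0$. Back up each of these leaves. By the Error Lemma and the choice of $\ell$, each stores 1.
2. Drain the first tree. Each leaf of the second tree now has return $-\eta:=\ell-\gamma F_d<0$.
3. At such a leaf, link has lookahead $-\eta$, while stay has lookahead $-\gamma\eta+w_1\gamma(1+\eta)>-\eta$. Switch each of these leaves to stay. The second tree is now charged.
4. Make the first tree idle.

Repeating these steps with the trees exchanged restores the initial pair. Every state has been backed up or flushed, so the Cycle Lemma applies. □

Thus, whenever the actor's modulus is positive, neither $1/2$ nor $1/|A|$ can be raised in a theorem that holds for all numbers of states. We now return to the case $w'=w$.

**Corollary 5.2.2 (Critical Modulus)** *Let $\gamma>1/k$ and*
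$$c=\Big(\frac{k}{k\gamma-1}+\frac1{\gamma(1-\gamma)}\Big)^{-1}.$$
*Every $\lambda$-weighting with $\beta<cn^{-\theta}$ is $(n,k)$-safe. No weighting with $\beta>8kn^{-\theta}$ is $(n,k)$-safe.*

*Proof.* The second claim is Theorem 5.2.1. For the first, note that $w_m\le1-\lambda\le\beta/\gamma$ for finite $m$. Splitting the sum in Theorem 4.1.1 at $\log_kn$ gives
$$\Lambda\le\frac\beta\gamma\Big(\sum_{1\le m\le\log_kn}(k\gamma)^m+n\sum_{m>\log_kn}\gamma^m\Big)\le\frac{\beta n^\theta}\gamma\Big(\frac{k\gamma}{k\gamma-1}+\frac1{1-\gamma}\Big)=\frac{\beta n^\theta}{c}<1 .$$
□

## 6 Results For Backups of Fixed Depth

### 6.1 A Sufficient Modulus

**Theorem 6.1.1 (Exponentially Small Modulus)** *Every weighting with $\beta<(1-\gamma)/(2k^n)$ is $(n,k)$-safe.*

*Proof.* Let $\Pi$ be the set of policies that occur infinitely often along a forever sequence. Put
$$E=\limsup_t\max_{\pi\in\Pi}\|v_t-v^\pi\|,\qquad W=\max_{\pi,\pi'\in\Pi}\|v^\pi-v^{\pi'}\|.$$
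A backup at time $t$ stores a number within $\beta E+o(1)$ of $v^{\pi_t}(x)$. Hence $E\le W+\beta E$.

The switches that occur infinitely often form a strongly connected directed graph on $\Pi$. Consider such a switch, from $\pi$ to $\pi'$, that adopts $a$ at $x$. Its margin is nonnegative each time it occurs, so the Error Lemma gives
$$Q^\pi(x,a)-v^\pi(x)\ge-2\beta E.$$
By (2) with $\lambda=1$, every component of $v^{\pi'}-v^\pi$ is at least $-2\beta E/(1-\gamma)$.

Any two policies in $\Pi$ are joined, in each direction, by a path of at most $k^n-1$ edges. Therefore
$$E\le\frac{2(k^n-1)\beta E}{1-\gamma}+\beta E\le\frac{2k^n\beta}{1-\gamma}\,E,$$
and so $E=0$.

All policies in $\Pi$ thus have the same return $\bar v=\lim v_t$, and $L_w^{\pi_t,v_t}\to L^{\bar v}$. At each examination of $(x,a)$,
$$L_w^{\pi_t,v_t}(x,\pi_{t+1}(x))\ge L_w^{\pi_t,v_t}(x,a).$$
The left side tends to $\bar v(x)$, so $\bar v(x)\ge L^{\bar v}(x,a)$, with equality along policies in $\Pi$. Hence $\bar v=v^*$ and those policies are optimal. □

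### 6.2 An Exponential Counterexample

The tree uses each wrong stored value once per period. The next construction reuses a single wrong value as often as needed, which makes the task exponentially smaller.

**Theorem 6.2.1 (Amplifier Counterexample)** *Let $\gamma>1/k$ and*
$$\rho=\max\big\{\sqrt{k\gamma},\ \lceil k/2\rceil\gamma\big\}>1.$$
*If $w_1=w_2=0$ and $\gamma\beta\rho^{\,n-8}>2$, then $w$ is not $(n,k)$-safe, even on deterministic tasks.*

*Proof.* The hypothesis forces $n\ge9$. We use one of two versions of the task.

- If $\rho=\sqrt{k\gamma}$, use the *wide* version, with $K=k$ and $d=\lfloor(n-7)/2\rfloor$.
- Otherwise use the *narrow* version, with $K=\lceil k/2\rceil$ and $d=n-6$.

In both cases $(K\gamma)^d\ge\rho^{\,n-8}$. Put $\varepsilon=\beta/2$ and define
$$F_0=\varepsilon,\qquad\sigma_i=\tau\gamma F_{i-1},\qquad F_i=(K-1)\sigma_i+\gamma F_{i-1}\quad(i\ge1).$$
As $\tau\to1$, we have $\gamma F_d\to\gamma\varepsilon(K\gamma)^d>1$. Fix $\tau\in(0,1)$ with $\gamma F_d>1$.

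*The task.* There are a sink $\mathsf o$, a gate $\mathsf g$, a selector $\mathsf q$, and two registers $\mathsf s_1,\mathsf s_2$. There is also an *amplifier* with layers $0,\dots,d$. Layer $i$ consists of $y_i$ and $z_i$ in the wide version, and of $y_i$ alone in the narrow version. The number of states is $2d+7$ or $d+6$, respectively, so it is at most $n$.

| State | First action | Second action |
|---|---|---|
| $\mathsf o$ | self-loop, reward $0$ | none |
| $\mathsf g$ | *stay*: self-loop, reward $0$ | *go*: to $\mathsf q$, reward $-\varepsilon$ |
| $\mathsf q$ | to $\mathsf s_1$, reward $0$ | to $\mathsf s_2$, reward $0$ |
| $\mathsf s_1,\mathsf s_2$ | *stay*: self-loop, reward $0$ | *link*: to $y_d$, reward $1$ |
| layer 0 | *high*: to $\mathsf o$, reward $0$ | *low*: to $\mathsf g$, reward $-\varepsilon$ |

In the wide version, each state of layer $i\ge1$ has actions $j=0,\dots,k-1$ with rewards $-j\sigma_i$. As $j$ increases, the successor alternates between $y_{i-1}$ and $z_{i-1}$. Action 0 of $y_i$ leads to $y_{i-1}$, and action $k-1$ of $z_i$ leads to $z_{i-1}$. It follows that action 0 of either state and action $k-1$ of the other have different successors.

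In the narrow version, $y_i$ has actions $0,\dots,2K-2$ for $i\ge1$. There are at most $k$ of these. Action $2j$ leads to $y_{i-1}$ with reward $-j\sigma_i$. Action $2j+1$ leads to $\mathsf o$ with a reward in the nonempty open interval
$$\big(-j\sigma_i-\gamma F_{i-1},\ -(j+1)\sigma_i\big).\tag{7}$$

*Available moves.* Call a pair $(\pi,v)$ *ready* if the gate stays, $v(\mathsf o)=v(\mathsf g)=0$, and the selector leads to a register that stays and stores 1.

In a ready pair, every trajectory from the amplifier descends through the layers and is absorbed at $\mathsf o$ or $\mathsf g$. A *sweep*, meaning a backup of each amplifier state in increasing order of layers, therefore makes the amplifier exact. After a sweep, any amplifier switch with $Q^\pi(x,a)>v^\pi(x)$ is strict. We call such a switch a *true improvement*, and always precede it by a sweep. Moving a layer-0 state from low to high is one example.

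A layer-0 state can also be moved from high to low, by the following three switches.

| Switch | Lookahead of old action | Lookahead of new action |
|---|---|---|
| gate: stay to go | $0$ | $\beta-\varepsilon$ |
| layer-0 state: high to low | $0$ | $\beta-\varepsilon-\gamma\varepsilon$ |
| gate: go to stay | $\beta-\varepsilon$ | $\beta-\gamma\varepsilon$ |

These entries follow from the Error Lemma and $w_1=w_2=0$. For each entry containing $\beta$, the trajectory is at the selected register from step 3 onward, and there $v-v^\pi=1$. Since $\beta=2\varepsilon$, all three switches are strict. They end in a ready pair.

*Setting a layer.* We claim that from any ready pair we can *set layer $i$* to either of two outcomes:

- in the wide version, $(v^\pi(y_i),v^\pi(z_i))=(0,-F_i)$ or $(-F_i,0)$;
- in the narrow version, $v^\pi(y_i)=0$ or $-F_i$.

The procedure ends in a ready pair. Its only net changes are to actions in layers $0,\dots,i$ and to stored values in the amplifier. The final actions in those layers depend only on the chosen outcome.

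The case $i=0$ was just shown. Let $i\ge1$ and assume the claim for $i-1$.

In the wide version, a state of layer $i$ can be moved to an adjacent action as follows. Set layer $i-1$ so that the current successor has return $-F_{i-1}$ and the other has return zero. The switch is then a true improvement, by at least $\gamma F_{i-1}-\sigma_i>0$. By repeating this, bring the chosen state of layer $i$ to action 0 and the other to action $k-1$. Their successors differ, so we can set the returns of those successors to $0$ and $-F_{i-1}$, respectively. The two states now have returns $0$ and $-F_i$.

In the narrow version, to obtain return zero, first set $y_{i-1}$ to zero. Action 0 is then strictly best at $y_i$, and we switch to it if necessary. To obtain $-F_i$, use (7). The switch from $2j$ to $2j+1$ is a true improvement when $y_{i-1}$ is set to $-F_{i-1}$. The switch from $2j+1$ to $2j+2$ is one when $y_{i-1}$ is set to zero. Advance in this way to action $2K-2$, and then set $y_{i-1}$ to $-F_{i-1}$. This proves the claim.

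*The cycle.* Start from a ready pair in which $\mathsf s_1$ is selected, $\mathsf s_2$ stays and stores zero, and $v(\mathsf q)=\beta$. Let the amplifier be exact, with the actions that result from setting $v^\pi(y_d)=-F_d$.

1. Set $v^\pi(y_d)=0$ and sweep. Switch $\mathsf s_2$ to link, with margin 1, and back it up. It stores 1.
2. Set $v^\pi(y_d)=-F_d$ and sweep. At $\mathsf s_2$, link has lookahead $-\eta:=1-\gamma F_d<0$, and stay has lookahead $-\gamma\eta$. Switch $\mathsf s_2$ to stay.
3. Flush $\mathsf s_1$. Switch the selector to $\mathsf s_2$, with margin $\beta$. Back up $\mathsf q$, $\mathsf g$, and $\mathsf o$, which changes none of their values.

The result is the initial pair with the registers exchanged. A second pass completes a cycle, and the Cycle Lemma applies. □

**Corollary 6.2.2 (Critical Depth)** *Fix $k\ge2$ and $\gamma>1/k$. Let $m^*(n)$ be the least $m$ for which the $m$-step weighting is $(n,k)$-safe. Then*
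$$0<\frac{\ln\rho}{\ln(1/\gamma)}\le\liminf_{n\to\infty}\frac{m^*(n)}n\le\limsup_{n\to\infty}\frac{m^*(n)}n\le\frac{\ln k}{\ln(1/\gamma)} .$$
*For fixed $\gamma$, the ratio of the two constants tends to one as $k\to\infty$.*

*Proof.* Theorem 6.1.1 with $\beta=\gamma^m$ gives the upper bound. For large $n$, Theorem 5.2.1 excludes $m=1$ and $m=2$. Theorem 6.2.1 excludes every $m\ge3$ with $\gamma^{m+1}\rho^{\,n-8}>2$, which gives the lower bound. The last claim follows from $\rho\ge k\gamma/2$. □

## 7 Summary and Discussion

The thresholds $1/2$ and $1/|A|$ of Williams and Baird are sharp, and on-policy multi-step lookahead with positive modulus cannot raise them. Above those thresholds, a guarantee requires the depth to grow with the number of states. For fixed $\gamma$, the required depths are as follows.

| | Any number of actions, $n\ge2$ | Fixed $k>1/\gamma$ |
|---|---|---|
| $\lambda$-return, mean depth $1/(1-\lambda)$ | safe exactly above $(n-1)\gamma/(1-\gamma)$ | $\Theta\big(n^{\log_k(k\gamma)}\big)$ |
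| $m$-step return, $2\le m<\infty$ | no depth is safe | $\Theta(n)$ |

The modulus alone therefore does not determine whether a return is safe. With a $\lambda$-return and a frozen critic, the actor performs exact policy improvement on an auxiliary task. Its lookahead $u$ can fall only when a stored value falls. With any other weighting, the actor can cycle while the critic stands still.

These are worst-case statements about update orders and initial values. We make no claim about random orders, sampled returns, or actors that search over future actions. The two-state counterexample uses stochastic transitions and possibly many actions, while all the other counterexamples are deterministic.

We have not determined the constant in Corollary 5.2.2, or the exact coefficient of $n$ in Corollary 6.2.2 for a fixed $k$. For sequences restricted to $B_x$ and $I_x$, our bounds determine the order of the critical modulus of $\lambda$-returns when there are two actions. With more actions that order remains open.
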